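# Learning from Biased Gradients: Minimax Risk, Stability and Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth convex problems, a gradient bias of norm $\zeta$ costs $O(\zeta)$ in training error. Its cost in test error has been bounded for particular methods. In this paper, we determine the best test error attainable by any method. We consider $n$ examples and convex, $1$-smooth, $1$-Lipschitz losses on the unit ball. The learner queries a biased gradient of the empirical risk. The bias has norm at most $\zeta\le1$, is $\rho$-Lipschitz in the model with $\rho\le 1$, and changes by at most $\beta\le2\zeta$ when one example is replaced. For every dimension-independent budget of at least $C\sqrt n\log n$ queries, the minimax excess risk, in the worst case over the dimension, is of order
$$\frac1{\sqrt n}+\zeta+\beta^{2/3}+\min\Big\{\zeta^{2/3},\ \frac{\rho}{\log^2\big(e+\rho(\beta+1/n)^{-2/3}\big)}\Big\}.$$
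Thus a smooth, data-independent bias of norm $n^{-1/2}$ can force excess risk of order $n^{-1/3}$ on every full-batch method with such a budget. We show that this obstruction is one of query complexity. When $\beta=O(1/n)$, exponentially many queries in the dimension restore the rate $n^{-1/2}+\zeta$. In contrast, no number of queries removes the term $\beta^{2/3}$.

## 1 Introduction

Finite differences, clipping, compression and rounding all introduce systematic errors into gradients. The effect of such errors on optimization is well understood. On a bounded domain, a bias of norm $\zeta$ allows a smooth convex objective to be minimized to accuracy $O(\zeta)$ (d'Aspremont, 2008). In machine learning, however, this objective is an empirical risk, and in high dimension its minimizers need not generalize (Shalev-Shwartz et al., 2010; Feldman, 2016). A small bias may therefore do harm by changing which minimizer is found.

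Zeng and Lei (2026) developed a stability framework for biased stochastic gradient methods (BSGMs). Their main idea is to control how the bias *varies* with the model and with the dataset. If it varies slowly enough, then BSGMs are as stable as SGD. This is a sufficient condition for one update rule. It leaves open the possibility that regularization, added noise or a different algorithm could neutralize any small bias. We are led to the following question: what is the smallest population risk that any algorithm can guarantee from biased gradients, and does it really depend on how the bias varies?

We answer this question for convex, smooth and Lipschitz losses on the unit ball. We describe the bias by its size $\zeta\le1$, its Lipschitz constant $\rho\le1$ and its sensitivity $\beta\le2\zeta$ to one example. Our contributions are as follows.

- We determine the dimension-free minimax excess risk up to universal constants, for every fixed budget of at least $C\sqrt n\log n$ queries. The lower bounds cover all randomized algorithms. For $\beta\ge1/n$, they also cover algorithms that see the biased gradient of each example separately.

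- We show that both kinds of variation matter. The sensitivity costs $\beta^{2/3}$, however many queries are made. When $\beta=O(1/n)$, the Lipschitz constant costs $\min\{\zeta^{2/3},\rho/\log^2n\}$ under a fixed budget. If only the size of the bias is known, the rate $n^{-1/2}$ requires $\zeta=O(n^{-3/4})$.

- We establish an exponential gap in query complexity. When $\beta=O(1/n)$, a convexification procedure attains $O(n^{-1/2}+\zeta)$ in dimension $d$ with $n(3n)^d$ queries, even for a discontinuous bias. The lower bound involving $\rho$ persists up to $\frac12\exp(d/n^C)$ queries.

- We deduce a separation for *exact* gradients. On smooth losses that differ from convex ones by an $n^{-1/2}$-Lipschitz function, one pass of SGD attains $O(n^{-1/2})$. Full-batch methods need exponentially many queries in $d$ to improve on order $n^{-1/3}$ in the worst case.

Section 2 reviews related work and Section 3 sets up the problem. Sections 4 and 5 state the main results and their applications. The proofs are in Sections 6 and 7, and Section 8 concludes.

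## 2 Related Work

**Optimization with biased gradients.** Convergence under inexact gradients was studied by d'Aspremont (2008), Schmidt et al. (2011), Devolder et al. (2014) and Ajalloeian and Stich (2020). Shyam and Bullins (2026) considered the limits of biased derivatives in nonconvex optimization. Singer and Vondrák (2015) proved exponential query lower bounds for convex optimization with erroneous function values. In our setting optimization is easy, and the difficulty concerns only the population risk. Ahn et al. (2022) showed that gradient errors of size $\zeta$ lead to squared deviations of order $\zeta^2/\varepsilon^2$ between $\varepsilon$-accurate runs of first-order iterative methods. This tradeoff underlies our $\zeta^{2/3}$ upper bound. A deviation between runs does not by itself give a lower bound on the risk.

**Stability of biased methods.** Stability analysis goes back to Bousquet and Elisseeff (2002) and earlier work, and was applied to SGD by Hardt et al. (2016) and Lei and Ying (2020). The work closest to ours is Zeng and Lei (2026), from which we take the idea of measuring the variation of the bias. Zeng et al. (2026) treated biased methods for minimax problems, and Chen et al. (2026) treated clipped and normalized methods for nonconvex problems. Schliserman et al. (2025) gave upper and lower risk bounds for two sharpness-aware methods on smooth convex losses. These results concern specified algorithms.

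**Lower bounds in stochastic convex optimization.** Amir et al. (2021) proved that full-batch methods need $\Omega(\varepsilon^{-4})$ exact queries to reach excess risk $\varepsilon$ on high-dimensional nonsmooth losses. In their setting, polynomially many queries still attain the optimal risk. Livni (2024) and Burla and Livni (2026) constructed nonsmooth losses that encode the sample in the iterate and steer gradient descent to a bad empirical minimizer. We borrow this encoding idea, the bad minimizers of Shalev-Shwartz et al. (2010) and Feldman (2016), the tridiagonal quadratic of Nesterov (2004), and the standard device of a random embedding. The new ingredient is a small smooth perturbation that amplifies the dependence on the sample for every algorithm at once.

## 3 Background

### 3.1 Problem Setup

Let $\mathcal W$ be the closed Euclidean unit ball of $\mathbb R^d$. Throughout, each loss $f(\cdot;z)$ is convex and $1$-smooth on $\mathbb R^d$, and $\|\nabla f(w;z)\|\le1$ on $\mathcal W$. The sample $S=(z_1,\dots,z_n)$, $n\ge2$, is drawn i.i.d. from a distribution $\mathbb P$. We write
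$$F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad F(w)=\mathbb E_z[f(w;z)],\qquad w^*\in\arg\min_{\mathcal W}F.$$
The excess risk of an output $\hat w\in\mathcal W$ is $\mathbb E[F(\hat w)]-F(w^*)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $c,C$ denote positive universal constants.

### 3.2 Algorithmic Stability

Let $S^{(i)}$ be obtained from $S$ by replacing $z_i$ with an independent copy. Following Lei and Ying (2020), an algorithm $\mathcal A$ is *on-average $\epsilon$-model stable* if $\frac1n\sum_i\mathbb E\|\mathcal A(S)-\mathcal A(S^{(i)})\|^2\le\epsilon^2$. We use a variant of their generalization lemma in which $\epsilon$ appears only through its square. It is proved in Section 6.1.

**Lemma 3.1** *If $\mathcal A$ takes values in $\mathcal W$ and is on-average $\epsilon$-model stable, then*
$$\mathbb E[F(\mathcal A(S))]-F(w^*)\le2\,\mathbb E[F_S(\mathcal A(S))-F_S(w^*)]+\epsilon^2+\frac4{\sqrt n}.$$

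### 3.3 Biased Gradient Oracles

**Definition 3.2** *A $(\zeta,\rho,\beta)$-biased oracle answers a query $w\in\mathcal W$ with $g(w;S)=\nabla F_S(w)+b(w;S)$, where*
$$\|b(w;S)\|\le\zeta,\qquad\|b(w;S)-b(w';S)\|\le\rho\|w-w'\|,\qquad\|b(w;S)-b(w;S')\|\le\beta$$
*for all $w,w'\in\mathcal W$ and all samples $S,S'$ that differ in at most one example.*

The last two inequalities imply the generalized Lipschitz-type condition on the bias in Zeng and Lei (2026, Eq. (4.6)), with $\bar A=2\rho^2$ and $\bar B_{t,i}=2\beta^2$. We assume $\zeta,\rho\in[0,1]$ and $\beta\in[0,2\zeta]$. The choice $\beta=2\zeta$ puts no restriction on the dependence on the data. We abbreviate
$$\bar\beta=\beta+\frac1n,\qquad\kappa=\log\big(e+\rho\,\bar\beta^{-2/3}\big).$$

An algorithm knows $n,d,\zeta,\rho,\beta$ and learns about the problem $(f,\mathbb P,b)$ only through its queries. It may be adaptive and randomized, and its computation is unrestricted. For a budget of $Q$ queries, the dimension-free minimax risk is
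$$\mathcal R_Q=\sup_d\ \inf_{\mathcal A}\ \sup_{(f,\mathbb P,b)}\ \big(\mathbb E[F(\hat w)]-F(w^*)\big).$$
We write $\mathcal R_\infty$ when the number of queries is unrestricted and may depend on $d$.

We call the access in Definition 3.2 *full-batch*. Under the stronger *per-example access*, a query returns all $n$ vectors $\nabla f(w;z_i)+b(w;S)$. An algorithm can then form any minibatch estimator with bias $b$.

## 4 Main Results

### 4.1 Algorithms with a Query Budget

Our main theorem identifies the minimax risk. It is proved in Section 7.3 by combining the theorems that follow it.

**Theorem 4.1 (Minimax risk)** *For every finite $Q\ge C\sqrt n\log n$,*
$$\mathcal R_Q\asymp\frac1{\sqrt n}+\zeta+\beta^{2/3}+\min\Big\{\zeta^{2/3},\frac\rho{\kappa^2}\Big\}.\tag{4.1}$$
*If $\beta\ge1/n$, the same holds under per-example access.*

The first two terms are the usual statistical error and the usual optimization floor. The other two measure the overfitting caused by the bias. The next theorem, proved in Section 6.2, gives algorithms that attain the rate.

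**Theorem 4.2 (Upper bounds)**

*(a) Projected gradient descent with early stopping has excess risk $O(n^{-1/2}+\zeta^{2/3})$ after $O(\sqrt n)$ queries. This uses only the bound $\|b\|\le\zeta$.*

*(b) An accelerated proximal method has excess risk $O(n^{-1/2}+\zeta+\beta^{2/3}+\rho/\kappa^2)$ after $O(\sqrt n\log n)$ queries.*

The following lower bound is the central result. It is proved in Section 7.2.

**Theorem 4.3 (Lower bound from the Lipschitz constant)** *Let $\xi=\min\{\zeta^{2/3},\rho/\kappa^2\}$. Assume $\xi\ge n^{-1/2}$ and $d\ge n^C\log(2Q)$. For every algorithm with $Q\ge1$ queries, there is a problem in $\mathbb R^d$ on which its excess risk is at least $c\,\xi$. Moreover:*

- *The bias is the gradient of a smooth function. The bound holds even if a query reveals the biased objective in an infinitesimal neighborhood of the query point, including its value and higher derivatives.*
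- *If $\beta<1/n$, the bias does not depend on $S$.*
- *If $\beta\ge1/n$, the bound holds under per-example access.*

**Remark 4.4 (Comparison with existing analysis)** For $T$ steps of size $\eta$, Theorem 4.3 of Zeng and Lei (2026) requires $\bar A\eta^2T^2\lesssim1$. This means $\eta T\lesssim1/\rho$, which leaves an optimization term of order $\rho$. Our lower bound shows that, for $\rho\le\zeta^{2/3}$, no algorithm with a dimension-free budget can improve that term by more than a factor $O(\kappa^2)$. Theorem 4.2 gains this factor, and also shows that the total cost of the bias never exceeds $O(\zeta^{2/3})$. These are worst-case statements, and a particular estimator may behave better.

### 4.2 Algorithms without a Query Budget

The two overfitting terms in Eq. (4.1) have different origins. The term $\beta^{2/3}$ reflects missing information, as we show in Section 7.1.

**Theorem 4.5 (Lower bound from the sensitivity)** *We have $\mathcal R_\infty\gtrsim\beta^{2/3}$. This holds under per-example access and for a bias that is constant in $w$.*

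The term involving $\rho$ reflects the cost of searching the domain. For small $\beta$, an exhaustive procedure removes it. The proof is in Section 6.3.

**Theorem 4.6 (Convexification)** *There is a full-batch algorithm with at most $n(3n)^d$ queries and excess risk $O(n^{-1/2}+\zeta+\sqrt\beta)$. It needs no continuity of the bias in $w$. In particular, $\mathcal R_\infty\asymp n^{-1/2}+\zeta$ whenever $\beta\lesssim1/n+\zeta^2$.*

## 5 Applications

### 5.1 Estimators with a Sum Structure

Many estimators treat each example separately, as in per-example clipping or finite differences. The estimator for $z$ is then $\nabla f(w;z)+b(w;z)$. Assume that each $b(\cdot;z)$ is bounded by $\zeta$ and is $\rho$-Lipschitz. The average over $S$ is a $(\zeta,\rho,2\zeta/n)$-biased oracle.

A learner that can evaluate these individual estimators may run one pass of projected SGD with step size $1/(2\sqrt n)$. The standard regret bound and online-to-batch conversion give excess risk at most $2/\sqrt n+2\zeta$. A learner that sees only their average is in a different position. The corollaries in this section are proved in Section 7.3.

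**Corollary 5.1** *For estimators with a sum structure, full-batch access and finite $Q\ge C\sqrt n\log n$, the dimension-free minimax risk is of order*
$$\frac1{\sqrt n}+\zeta+\min\Big\{\zeta^{2/3},\frac\rho{\log^2n}\Big\}.$$
*With unrestricted queries, it is of order $n^{-1/2}+\zeta$.*

Table 1: Dimension-free minimax excess risk for $\zeta=n^{-1/2}$ and $\rho=1$. A fixed budget means any finite $Q\ge C\sqrt n\log n$.

| Bias | Access | Queries | Excess risk |
|---|---|---|---|
| Sum structure | individual estimators | $n$ | $n^{-1/2}$ |
| Sum structure | full-batch | unrestricted | $n^{-1/2}$ |
| Sum structure | full-batch | fixed budget | $n^{-1/3}$ |
| $\beta=1/n$ | per-example | fixed budget | $n^{-1/3}$ |
| $\beta=2\zeta$ | per-example | unrestricted | $n^{-1/3}$ |

### 5.2 Nearly Convex Losses

Zeng and Lei (2026) analyze Zeroth-order SGD by viewing its estimator as unbiased for a *convex* surrogate loss. Our hard bias also comes from a surrogate loss, but one that is slightly nonconvex. This gives a lower bound in which the oracle makes no error at all.

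**Corollary 5.2** *Let $n$ be sufficiently large. Consider losses $\tilde f(w;z)=f(w;z)+\Psi(w)$, where $f$ is as in Section 3.1 and $\Psi$ satisfies $\|\nabla\Psi\|\le n^{-1/2}$ and $\|\nabla^2\Psi\|\le n^{-1/3}\log^2n$ on $\mathcal W$. Measure all risks with $\tilde f$.*

*(a) One pass of SGD has excess risk $O(n^{-1/2})$. So does a full-batch method with $n(3n)^d$ queries.*

*(b) Every algorithm that queries exact values and derivatives of the empirical risk at no more than $\frac12\exp(d/n^C)$ points of $\mathcal W$, where $d\ge n^C$, has worst-case excess risk $\Omega(n^{-1/3})$.*

## 6 Proofs on Upper Bounds

We use two standard facts. A nonnegative $1$-smooth function $B$ on $\mathbb R^d$ satisfies $\|\nabla B\|^2\le2B$. The map $w\mapsto w-\nabla F_S(w)$ is nonexpansive (Hardt et al., 2016). We write $\Pi$ for the projection onto $\mathcal W$.

### 6.1 From Stability to Excess Risk

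**Proof of Lemma 3.1** Let $B(w;z)=f(w;z)-f(w^*;z)-\langle\nabla f(w^*;z),w-w^*\rangle$. This function is nonnegative and $1$-smooth, so
$$B(w';z)\le B(w;z)+\|\nabla B(w;z)\|\|w'-w\|+\tfrac12\|w'-w\|^2\le2B(w;z)+\|w'-w\|^2.$$
Put $\hat w=\mathcal A(S)$. Since $z_i$ is independent of $S^{(i)}$,
$$\mathbb E[F(\hat w)]-F(w^*)=\frac1n\sum_i\mathbb E[B(\mathcal A(S^{(i)});z_i)]+\mathbb E\langle\nabla F(w^*),\hat w-w^*\rangle.$$
The last term is nonnegative by the optimality of $w^*$, so we may double it. Applying the first display bounds the excess risk by
$$2\,\mathbb E[F_S(\hat w)-F_S(w^*)]+\epsilon^2+2\,\mathbb E\langle\nabla F(w^*)-\nabla F_S(w^*),\hat w-w^*\rangle.$$
Finally, $\mathbb E\|\nabla F(w^*)-\nabla F_S(w^*)\|\le n^{-1/2}$ and $\|\hat w-w^*\|\le2$. ■

### 6.2 Algorithms with a Query Budget

**Proof of Theorem 4.2(a)** Let $w_0=0$, $w_{t+1}=\Pi(w_t-g(w_t;S))$ and $\hat w=\frac1T\sum_{t=1}^Tw_t$. Smoothness, convexity and the optimality condition of the projection give
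$$\begin{aligned}F_S(w_{t+1})-F_S(w^*)&\le\langle\nabla F_S(w_t),w_{t+1}-w^*\rangle+\tfrac12\|w_{t+1}-w_t\|^2\\&\le2\zeta+\tfrac12\|w_t-w^*\|^2-\tfrac12\|w_{t+1}-w^*\|^2.\end{aligned}$$
Hence $F_S(\hat w)-F_S(w^*)\le2\zeta+1/(2T)$. By nonexpansiveness, the distance between the runs on $S$ and $S^{(i)}$ grows by at most $2\zeta+2/n$ per step. The algorithm is therefore stable with $\epsilon=2T(\zeta+1/n)$.

Let $r=\zeta^{2/3}+n^{-1/2}$ and $T=\lceil1/r\rceil\le3/r$. Since $\zeta+1/n\le r^{3/2}$, we have $\epsilon^2\le36r$. Lemma 3.1 gives excess risk $O(r)$. ■

For part (b), we use the accelerated proximal point method of Güler (1992), with errors treated as in Schmidt et al. (2011). Each outer step may multiply the sensitivity by a constant, so we take only logarithmically many of them.

**Proof of Theorem 4.2(b)** Set
$$K=\lceil\kappa/2\rceil,\qquad\lambda=2\rho+\bar\beta^{2/3}+K^2(\zeta+n^{-1/2}).$$

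*The proximal step.* For $y\in\mathbb R^d$, the map
$$w\mapsto\Pi\Big(\frac{w-g(w;S)+\lambda y}{1+\lambda}\Big)\tag{6.1}$$
is a contraction of $\mathcal W$ with factor $\frac{1+\rho}{1+\lambda}\le1-\frac\lambda{2+2\lambda}$. Its fixed point $w=J_S(y)$ satisfies
$$\langle g(w;S)+\lambda(w-y),u-w\rangle\ge0\qquad\text{for all }u\in\mathcal W.\tag{6.2}$$
Let $w'=J_{S^{(i)}}(y')$. We add Eq. (6.2) for $w$ and for $w'$, each tested at the other point. The monotonicity of $\nabla F_S$ and Definition 3.2 give $(\lambda-\rho)\|w-w'\|\le\lambda\|y-y'\|+2\bar\beta$. Therefore
$$\|J_S(y)-J_{S^{(i)}}(y')\|\le2\|y-y'\|+4\bar\beta/\lambda.\tag{6.3}$$
The same argument shows that $J_S$ is $2$-Lipschitz.

The ideal algorithm starts from $w_0=y_1=0$, iterates
$$w_k=J_S(y_k),\qquad y_{k+1}=w_k+\frac{k-1}{k+2}(w_k-w_{k-1}),$$
and outputs $w_K$.

*Training error.* Let $w_S$ minimize $F_S$ on $\mathcal W$. Put $\alpha_k=2/(k+1)$, $v_0=0$ and $v_k=w_{k-1}+(w_k-w_{k-1})/\alpha_k$. Write $r_k=\|v_k-w_S\|$ and $\Delta_k=F_S(w_k)-F_S(w_S)\ge0$. The point $u=(1-\alpha_k)w_{k-1}+\alpha_kw_S$ lies in $\mathcal W$, and
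$$\|u-w_k\|=\alpha_kr_k,\qquad\|u-y_k\|=\alpha_kr_{k-1}.$$
Convexity and Eq. (6.2) give
$$\Delta_k-(1-\alpha_k)\Delta_{k-1}\le\langle\nabla F_S(w_k),w_k-u\rangle\le\zeta\alpha_kr_k+\frac{\lambda\alpha_k^2}2(r_{k-1}^2-r_k^2).$$
We divide by $\alpha_k^2$ and sum, using $\alpha_1=1$, $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$ and $\sum_{k\le K}1/\alpha_k\le K^2$. With $R=\max_{1\le k\le K}r_k$, we obtain for $1\le k\le K$
$$\frac{\Delta_k}{\alpha_k^2}+\frac\lambda2r_k^2\le\frac\lambda2+\zeta K^2R\le\frac\lambda2+\lambda R.$$
It follows that $R\le3$, and then that $\Delta_K\le14\lambda/K^2$.

*Stability.* Let $\delta_k$ be the largest distance between the iterates for $S$ and $S^{(i)}$ up to step $k$. The extrapolated points at step $k$ differ by at most $3\delta_{k-1}$. By Eq. (6.3), $\delta_k\le6\delta_{k-1}+4\bar\beta/\lambda$, so $\delta_K\le6^K\bar\beta/\lambda$. Our choice of $K$ ensures
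$$36^KK^2\le144^K\le144\,e^{3\kappa}\lesssim\lambda^3/\bar\beta^2.$$
Thus $\delta_K^2\lesssim\lambda/K^2$. By Lemma 3.1, the excess risk is $O(\lambda/K^2)$, which is the stated bound.

*Queries.* We compute each proximal step to accuracy $6^{-K}/n$ by iterating the map (6.1). The same recursion shows that the output is within $1/n$ of the ideal one, which changes the risk by at most $1/n$. Since $K\lesssim\log n$ and $\lambda\ge K^2n^{-1/2}$, the number of queries is $O(K(1+1/\lambda)\log n)=O(\sqrt n\log n)$. ■

### 6.3 Convexification

**Proof of Theorem 4.6** Let $\mathcal N\subset\mathcal W$ be a $1/n$-net with at most $(3n)^d$ points. For each $w\in\mathcal N$, compute
$$\widehat F_S(w)=\frac1n\sum_{j=1}^n\langle g(jw/n;S),w\rangle.$$
This Riemann sum is within $\zeta+1/n$ of $F_S(w)-F_S(0)$. It changes by at most $2\bar\beta$ when one example is replaced.

For a probability measure $\mu$ on $\mathcal N$, let $\bar w(\mu)$ be its mean. With $\lambda=\bar\beta^{1/2}$, the algorithm finds a minimizer $\mu_S$ of
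$$G_S(\mu)=\mathbb E_{w\sim\mu}[\widehat F_S(w)]+\frac\lambda2\|\bar w(\mu)\|^2$$
and outputs $\bar w(\mu_S)$. We compare $\mu_S$ with the point mass nearest to $w^*$ and apply Jensen's inequality to $F_S$. This gives
$$F_S(\bar w(\mu_S))-F_S(w^*)\le2\zeta+3/n+\lambda/2.$$
First-order optimality implies $G_S(\mu)\ge G_S(\mu_S)+\frac\lambda2\|\bar w(\mu)-\bar w(\mu_S)\|^2$ for every $\mu$. Adding this inequality for $S$ and for $S^{(i)}$ yields
$$\lambda\|\bar w(\mu_S)-\bar w(\mu_{S^{(i)}})\|^2\le4\bar\beta.$$
Lemma 3.1 now gives excess risk $O(n^{-1/2}+\zeta+\bar\beta^{1/2})$. The lower bound $n^{-1/2}+\zeta$ is proved in Section 7.3. ■

## 7 Proofs on Lower Bounds

In Sections 7.1 and 7.2, examples are uniform on $\{1,\dots,2n\}$, and we identify a sample with its multiset of values. There are at most $8^n$ such multisets. For every $S$, a fresh example lies outside $S$ with probability at least $1/2$. We choose the problem at random, independently of $S$. A lower bound on the average excess risk then holds for some fixed problem.

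### 7.1 Sensitivity to the Data

**Proof of Theorem 4.5** Assume $\beta>0$ and let $\theta=(\beta/16)^{1/3}\le1/2$. Draw a uniformly random orthonormal family consisting of a vector $a$ and one vector $u_S$ for each multiset $S$. Define
$$f(w;z)=\frac14\sum_{S'\not\ni z}\langle u_{S'},w\rangle^2-\theta^2\langle a,w\rangle,\qquad b(w;S)=-\theta^3u_S.$$
These satisfy the conditions of Section 3, and $w^*=a$. For every $S$ and every $w\in\mathcal W$,
$$F(w)-F(w^*)\ge\theta^2(1-\langle a,w\rangle)+\tfrac18\langle u_S,w\rangle^2.\tag{7.1}$$

Fix $S$ and the randomness of the algorithm. All per-example answers, at all points, are determined by $a+\theta u_S$ and $(u_{S'})_{S'\ne S}$. Conditionally on these vectors, the output $\hat w$ is fixed. The vector $u_S-\theta a$ is orthogonal to them and has a uniformly random direction in a subspace of dimension at least $d-8^n$. For large $d$, we therefore have $|\langle u_S-\theta a,\hat w\rangle|\le\theta/4$ with probability at least $1/2$.

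On this event, either $\langle a,\hat w\rangle\le1/2$ or $\langle u_S,\hat w\rangle\ge\theta/4$. By Eq. (7.1), $F(\hat w)-F(w^*)\ge\theta^2/128$. ■

### 7.2 Lipschitz Bias

The preceding bias attaches a bad direction $u_S$ to a useful direction $a$, and the learner cannot separate them. It does so by reacting strongly to each example. We now obtain the same effect with little or no dependence on the data.

Each sample is assigned a low-dimensional subspace $\mathcal V_S$. Near this subspace, the biased objective depends only on the projection onto it, so the learner discovers no other direction. The subspaces of different samples are almost parallel along the initial gradient. They are well separated along the direction that the learner must eventually follow. A chain of length $K$ connects the two scales, with a factor of two at each link.

**Lemma 7.1** *Let $K\ge1$ and $N=4K-1$. There are a symmetric $N\times N$ matrix $H$ and unit vectors $a,\ell\in\mathbb R^N$ such that*
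$$\frac{I}{16K^2}\preceq H\preceq I,\qquad\langle\ell,a\rangle\ge\frac12,\qquad\|H\ell\|\le\frac4{K^2},\qquad\langle\ell,H^ja\rangle=0\quad(1\le j\le K).$$

**Proof** Let $H=\frac14\mathrm{tridiag}(-1,2,-1)$, whose eigenvalues are $\sin^2(\pi j/(8K))$ for $1\le j\le N$. Let $a=\mathbf 1/\sqrt N$. Then $H^ja$ is supported on the first $j$ and the last $j$ coordinates.

Define $\varphi(s)=\sin^2(\pi(s-K)/(2K))$ on $[K,3K]$ and $\varphi(s)=0$ elsewhere. Let $\ell$ be the normalization of $(\varphi(i))_{i=1}^N$. Its support gives the orthogonality relations. We have $\sum_i\varphi(i)=K$ and $K/2\le\sum_i\varphi(i)^2\le K$, so $\langle\ell,a\rangle\ge1/2$. Finally, $\varphi'$ is $\pi^2/(2K^2)$-Lipschitz. This bounds every second difference of $\varphi$ and gives $\|H\ell\|\le4/K^2$. ■

**The subspaces.** Fix $K\ge1$, $\gamma\in(0,1/4]$ and $\theta\in(0,1/8]$, and put $\sigma=\theta2^{-K}\le2\theta/K^2$. Define a map $M:\mathbb R^N\to\mathbb R^K$ and a norm $|\cdot|$ on $\mathbb R^N$ by
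$$(Mx)_j=\theta2^{-j}\langle\ell,H^jx\rangle\quad(0\le j<K),\qquad|x|^2=\|Mx\|^2+\sigma^2\|x\|^2.$$
We have $(MHx)_j=2(Mx)_{j+1}$ for $j<K-1$, and the last entry of $MHx$ is at most $2\sigma\|x\|$ in absolute value. Together with Lemma 7.1, this gives
$$\|M\|\le\frac14,\qquad MHa=0,\qquad\|MH\|\le\frac{8\theta}{K^2},\qquad\|MHx\|\le2|x|.\tag{7.2}$$

By Hoeffding's inequality for random sign vectors, there are unit vectors $u_S\in\mathbb R^q$, with $2n\le q\lesssim n$, such that $|\langle u_S,u_{S'}\rangle|\le1/100$ for $S\ne S'$. We define vectors $m_z,m_S\in\mathbb R^q$ in one of two ways.

- **Case I** (available when $\sigma\le1/n$): $m_z$ is the $z$-th basis vector and $m_S=\frac1n\sum_im_{z_i}$.
- **Case II**: $m_z=0$ and $m_S=\sigma u_S$.

In both cases $\|m_S\|\le1$, and $\|m_S-m_{S'}\|\ge\sigma$ for $S\ne S'$. Let $t_S$ be the normalization of the column vector $(1,m_S)$. The sine of the angle between $t_S$ and $t_{S'}$ is at least $\|m_S-m_{S'}\|/2\ge\sigma/2$.

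We work in the space $\mathcal H=\mathbb R^{N\times(1+q)}\times\mathbb R^{K\times q}$ with the Frobenius norm, and write its points as $w=(X,Y)$. Let $\mathcal V_S$ be the range of the linear map
$$E_Sx=(xt_S^\top,\ Mx\,u_S^\top).$$
The distance from $xt_S^\top$ to any matrix $x't_{S'}^\top$ is at least $\|x\|$ times the sine above. The same reasoning applies to the second block. Hence
$$\|xt_S^\top-x't_{S'}^\top\|\ge\frac{\sigma\|x\|}2,\qquad\|E_Sx-E_{S'}x'\|\ge\frac{|x|}2\qquad(S\ne S').\tag{7.3}$$

For $w=(X,Y)$, define
$$x_S=Xt_S,\qquad y_S=Yu_S,\qquad P_S=\|X-x_St_S^\top\|,\qquad R_S=\|w-E_Sx_S\|.$$
Then $E_S^\top w=x_S+M^\top y_S$. The linear map $w\mapsto w-E_Sx_S$ vanishes on $\mathcal V_S$ and has norm at most $2$, so $P_S\le R_S\le2\,\mathrm{dist}(w,\mathcal V_S)$. With $\nu=\sigma^2/50$, define the open tube
$$\mathcal T_S=\{w:\|w\|<2,\ R_S<\nu\}.$$

**The loss.** For a matrix or column vector $X$ with $N$ rows, let $\Gamma(X)=\frac\gamma2\langle X,HX\rangle$. Let $Y_0$ be the row of $Y$ with index $0$. Let $\mathcal K_z$ be the closed convex hull of all rows $Y_0$ of points in $\bigcup_{S\ni z}\mathcal T_S$, and note that $0\in\mathcal K_z$. Define
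$$f(w;z)=\Gamma\Big(X-\frac12a(1,m_z)^\top\Big)+\frac14\mathrm{dist}^2(Y_0,\mathcal K_z).\tag{7.4}$$
This loss is convex and $1$-smooth, and it is $1$-Lipschitz on the unit ball. The next lemma shows that every point of a tube either underfits or overfits.

**Lemma 7.2** *Every $w\in\mathcal T_S$ satisfies $F(w)-F(w^*)\gtrsim\min\{\gamma/K^2,\theta^2\}$.*

**Proof** The population risk is minimized at $(X^*,0)$, where $X^*=\frac12a(1,\mathbb E m_z)^\top$ has norm less than one. Moreover,
$$F(w)-F(w^*)=\Gamma(X-X^*)+\tfrac14\mathbb E_z[\mathrm{dist}^2(Y_0,\mathcal K_z)].$$

Suppose first that $\langle\ell,x_S\rangle\le1/8$. Since $P_S<\nu$, the first column of $X$ has inner product at most $1/8+\nu$ with $\ell$. For $X^*$, this inner product is at least $1/4$. Thus $\|X-X^*\|\ge1/10$, and $\Gamma(X-X^*)\ge\gamma/(3200K^2)$.

Suppose next that $\langle\ell,x_S\rangle>1/8$. On any tube $\mathcal T_{S'}$, the row $Y_0$ is within $\nu$ of $\theta\langle\ell,x_{S'}\rangle u_{S'}$. At our point, this gives $\langle u_S,Y_0\rangle\ge\theta/8-\nu$. For $z\notin S$, it gives $\langle u_S,v\rangle\le\theta/50+\nu$ for all $v\in\mathcal K_z$. Since $\nu\le\theta/1600$, we obtain $\mathrm{dist}(Y_0,\mathcal K_z)\ge\theta/10$ for at least half of the examples. Hence $F(w)-F(w^*)\ge\theta^2/800$. ■

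**The bias.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. All tubes meet near the origin, so we flatten $\Gamma$ there:
$$\widetilde\Gamma(X)=\big(1-\chi(\|X\|^2/\sigma^2)\big)\Gamma(X).$$
This function vanishes for $\|X\|\le\sigma$. Direct differentiation gives
$$\|\nabla^2\widetilde\Gamma\|\lesssim\gamma,\qquad\|\nabla\widetilde\Gamma-\nabla\Gamma\|\lesssim\gamma\sigma,\qquad\nabla\widetilde\Gamma(X)=\gamma(c_1HX+c_2X),\tag{7.5}$$
where the scalars $c_1,c_2$ are universally bounded and depend only on $\|X\|$ and $\langle X,HX\rangle$. In particular, $\widetilde\Gamma(xt_S^\top)=\widetilde\Gamma(x)$ and $\nabla\widetilde\Gamma(xt_S^\top)=\nabla\widetilde\Gamma(x)t_S^\top$.

The key step is that one small perturbation works for all samples simultaneously.

**Lemma 7.3** *There is a $C^\infty$ function $\Psi$ on $\mathcal H$, independent of the sample, such that:*

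*(a) $\|\nabla^2\Psi\|\lesssim\gamma$ everywhere, and $\|\nabla\Psi\|\lesssim\gamma\theta/K^2$ on the unit ball;*

*(b) $\Gamma(X)+\Psi(w)=\widetilde\Gamma(E_S^\top w)$ for every $S$ and every $w\in\mathcal T_S$.*

**Proof** For each multiset $S$, define two differences and two cutoffs:
$$\begin{aligned}A_S&=\widetilde\Gamma(x_S)-\widetilde\Gamma(X),&\phi_S&=\chi\Big(\frac{64P_S^2}{\sigma^2\|x_S\|^2}\Big),\\ D_S&=\widetilde\Gamma(x_S+M^\top y_S)-\widetilde\Gamma(x_S),\qquad&\psi_S&=\chi\Big(\frac{64R_S^2}{|x_S|^2}\Big).\end{aligned}$$
Both cutoffs are set to zero when $x_S=0$. Let
$$\Psi(w)=\widetilde\Gamma(X)-\Gamma(X)+\sum_S\phi_SA_S+\sum_S\psi_SD_S.$$

*Supports.* The cutoff $\phi_S$ vanishes outside the open cone $\{P_S<\sigma\|x_S\|/4\}$, and $\psi_S$ vanishes outside the open cone $\{R_S<|x_S|/4\}$. By Eq. (7.3), each of these two families is pairwise disjoint. For instance, a common point of two cones of the second family would satisfy
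$$\tfrac12\max\{|x_S|,|x_{S'}|\}\le\|E_Sx_S-E_{S'}x_{S'}\|\le R_S+R_{S'}<\tfrac14(|x_S|+|x_{S'}|),$$
which is impossible.

On the first cone, $\|X\|\le2\|x_S\|$. On the second, $\|y_S\|\le\|Mx_S\|+R_S\le2|x_S|\le2\|x_S\|$. Consequently, both $\phi_SA_S$ and $\psi_SD_S$ vanish when $\|x_S\|\le\sigma/2$. They are therefore smooth, and their supports lie inside the respective cones. By disjointness, it suffices to bound one summand of each sum.

*A product estimate.* Each cutoff has the form $\chi(64\|L_1w\|^2/\|L_2w\|^2)$, where $L_1$ and $L_2$ are linear maps of norm at most $2$. With $h=\|L_2w\|$, its first and second derivatives are $O(1/h)$ and $O(1/h^2)$. Suppose that, at a point of the cone, a function $D$ satisfies
$$|D|\lesssim h\Lambda,\qquad\|\nabla D\|\lesssim\Lambda,\qquad\|\nabla^2D\|\lesssim\gamma.\tag{7.6}$$
Then its product with the cutoff has gradient $O(\Lambda)$ and Hessian $O(\gamma+\Lambda/h)$ at that point. By Eq. (7.5), the Hessian condition holds everywhere for both $A_S$ and $D_S$.

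*The terms $\phi_SA_S$.* Here $h=\sigma\|x_S\|$. The function $A_S$ and its gradient vanish at the matrix $x_St_S^\top$, which is at distance $P_S\le h$ from $X$. Taylor's formula gives Eq. (7.6) with $\Lambda=\gamma h$. On the unit ball, $\gamma h\le\gamma\sigma$.

*The terms $\psi_SD_S$.* Here $h=|x_S|$. View $D_S$ as a function of $(x,y)=(x_S,y_S)$, and recall that $\|y\|\le2h$. At $(x,0)$, its value is zero and its gradient is $(0,M\nabla\widetilde\Gamma(x))$. By Eqs. (7.2) and (7.5),
$$\|M\nabla\widetilde\Gamma(x)\|\lesssim\gamma(\|MHx\|+\|Mx\|)\lesssim\gamma h.$$
Taylor's formula gives Eq. (7.6) with $\Lambda=\gamma h$. Hence the Hessian of $\psi_SD_S$ is $O(\gamma)$.

For the gradient we need a second estimate. Replacing $\widetilde\Gamma$ by $\Gamma$ changes $\nabla D_S$ by $O(\gamma\sigma)$ and turns it into
$$\gamma\big(HM^\top y,\ MH(x+M^\top y)\big).$$
By Eq. (7.2), $\|\nabla D_S\|\lesssim\gamma\theta/K^2$ whenever $\|x\|,\|y\|\le1$. Integrating from $(x,0)$ to $(x,y)$ shows that Eq. (7.6) also holds on the unit ball with $\Lambda=\gamma\theta/K^2$. These estimates, Eq. (7.5) and $\sigma\le2\theta/K^2$ prove (a).

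*The identity.* Let $w\in\mathcal T_S$. If $\|x_S\|\ge\sigma/4$, then
$$P_S\le R_S<\sigma\|x_S\|/8\le|x_S|/8.$$
Thus $\phi_S=\psi_S=1$, all other cutoffs vanish, and the sum telescopes to (b).

If $\|x_S\|<\sigma/4$, then $\|w\|\le\|E_Sx_S\|+\nu\le\sigma/2$. In this case every summand of the two sums vanishes, and $\widetilde\Gamma(X)=\widetilde\Gamma(E_S^\top w)=0$. Again (b) holds. ■

**Proof of Theorem 4.3** Let $\Psi_S=\Psi$ in Case I, and let
$$\Psi_S(w)=\Psi(w)-\tfrac\gamma2\langle Ha,X(0,m_S)\rangle$$
in Case II. Define $b(w;S)=\nabla\Psi_S(w)$. By Lemma 7.3(a), this bias has size $O(\gamma\theta/K^2)$ on the unit ball and Lipschitz constant $O(\gamma)$. Its sensitivity is zero in Case I and at most $\gamma\sigma$ in Case II.

*The oracle on the tube.* On $\mathcal T_S$, the distance term in Eq. (7.4) vanishes for every $z\in S$. Since $MHa=0$, we also have $\langle Ha,x_S\rangle=\langle Ha,E_S^\top w\rangle$. Expanding the quadratic and applying Lemma 7.3(b) gives
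$$F_S(w)+\Psi_S(w)=\widetilde\Gamma(E_S^\top w)-\frac\gamma2\|(1,m_S)\|\langle Ha,E_S^\top w\rangle+c_S\qquad(w\in\mathcal T_S),\tag{7.7}$$
where $c_S$ does not depend on $w$. The right-hand side depends on $w$ only through $E_S^\top w$. In Case II, each biased loss $f(\cdot;z_i)+\Psi_S$ equals the same function on $\mathcal T_S$.

*Random embedding.* Let $p=\dim\mathcal H\lesssim nK$, and let $U:\mathcal H\to\mathbb R^d$ be a uniformly random isometric embedding. We use the loss $f(U^\top w;z)$ and the bias $Ub(U^\top w;S)$. All the bounds above are preserved, as is the minimal population risk.

Fix $S$ and the randomness of the algorithm, and condition on $UE_S$. Consider a simulated run in which each query $w$ is answered using the right-hand side of Eq. (7.7), evaluated at $U^\top w$. This function of $w$ is determined by $S$ and $UE_S$. The $Q$ queries and the output of the simulated run are therefore fixed vectors in $\mathcal W$.

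For each such vector $w$, the quantity $\mathrm{dist}(U^\top w,\mathcal V_S)$ is the length of its projection onto $U(\mathcal V_S^\perp)$. Conditionally, this is a uniformly random subspace of dimension $p-N$ in a space of dimension $d-N$. By concentration on the sphere (Vershynin, 2018, Chapter 5),
$$\Pr\Big\{\mathrm{dist}(U^\top w,\mathcal V_S)\ge\sqrt{\tfrac p{d-N}}+s\Big\}\le2e^{-c(d-N)s^2}\qquad(s>0).$$
Suppose that
$$d\ge C\nu^{-2}\big(p+\log(2Q)\big).\tag{7.8}$$
A union bound shows that, with probability at least $1/2$, all $Q+1$ points are mapped into $\mathcal T_S$. The tube is open, so on this event the true and simulated objectives agree near every query. By induction on the queries, the true run equals the simulated run. Lemma 7.2 then gives excess risk $\Omega(\min\{\gamma/K^2,\theta^2\})$.

*Parameters.* For a small universal constant $c_0$, take
$$K=\lceil18\kappa\rceil,\qquad\gamma=c_0\xi K^2,\qquad\theta=\sqrt\xi/8.$$
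The excess risk is then $\Omega(\xi)$. We have $\gamma\le361c_0\rho$ and $\gamma\theta/K^2\le c_0\zeta$, so $\gamma\le1/4$ and the size and Lipschitz conditions hold. Note also that $2^K\ge e^{12\kappa}$.

If $\beta\ge1/n$, we use Case II. Since $2^K\ge\rho^{3/2}/\bar\beta$ and $\theta\le\sqrt\rho$, the sensitivity is at most $361c_0\bar\beta\le\beta$.

If $\beta<1/n$, then $\rho\ge\xi\ge n^{-1/2}$ gives $e^\kappa\ge e+n^{1/6}/2\ge n^{1/12}$. Hence $\sigma\le2^{-K}\le1/n$, and we use Case I.

Finally, $K\lesssim\log n$ and $\theta\ge n^{-1/4}/8$, so $p$ and $1/\nu$ are polynomial in $n$. Eq. (7.8) therefore follows from $d\ge n^C\log(2Q)$. ■

### 7.3 The Minimax Rate and the Applications

**Proof of Theorem 4.1** The better of the two algorithms in Theorem 4.2 gives the upper bound. Per-example access can reproduce their queries by averaging.

For the lower bound, we first treat the two classical terms in dimension one. Take $f(w;z)=zw$, where $z\in\{-1,1\}$ has mean $\pm1/(4\sqrt n)$, and let $b=0$. By Pinsker's inequality, the two laws of $S$ are within total variation distance $1/2$. Every algorithm thus has excess risk $\Omega(n^{-1/2})$ under one of them. Next take $f(w;z)=\pm\zeta w$ with $b=\mp\zeta$. All answers are zero, and the excess risk averaged over the sign is $\zeta$. Both arguments allow unrestricted per-example queries.

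Theorem 4.5 supplies the term $\beta^{2/3}$. The last term in Eq. (4.1) is either smaller than $n^{-1/2}$ or supplied by Theorem 4.3. The largest of the four terms is at least a quarter of their sum. ■

**Proof of Corollary 5.1** For the upper bounds, apply Theorems 4.2 and 4.6 with $\beta=2\zeta/n$. For the lower bounds, take $\beta=0$, since a data-independent bias has a sum structure. In both cases $1/n\le\bar\beta\le3/n$. If $\rho\ge n^{-1/2}$, then $\kappa\asymp\log n$. Otherwise, the term involving $\rho$ is $O(n^{-1/2})$. ■

**Proof of Corollary 5.2** The exact gradient of $\tilde f$ is a gradient of $f$ with the data-independent bias $\nabla\Psi$. The excess risks under the two losses differ by at most $2n^{-1/2}$. Part (a) follows from the one-pass bound in Section 5.1 and Theorem 4.6.

For part (b), apply Theorem 4.3 with $\zeta=n^{-1/2}$, $\rho=n^{-1/3}\log^2n$ and $\beta=0$. For large $n$, we have $\rho\le1$ and $\kappa\le\log n$, so $\xi=n^{-1/3}$. The excess risk under $\tilde f$ is at least $cn^{-1/3}-2n^{-1/2}$. ■

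## 8 Conclusions

We determined the dimension-free minimax risk of learning smooth, Lipschitz and convex losses from biased gradients of the empirical risk under a fixed query budget. The variation of the bias, introduced by Zeng and Lei (2026) as a sufficient condition for stability, governs what every such algorithm can achieve. Sensitivity to the data causes a loss of information. When this sensitivity is small, variation in the model causes a loss that can be avoided, but in the worst case only with exponentially many queries.

Three questions remain. With unrestricted queries and intermediate $\beta$, there is a gap between the lower bound $\beta^{2/3}$ and our upper bounds. Our lower bounds need a large polynomial dimension in Theorem 4.3 and an exponential dimension in Theorem 4.5, and the smallest sufficient dimensions are unknown. Finally, for estimators with a sum structure, the optimal risk is open when the learner can query several disjoint batches separately.
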